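# Learning Polynomial Transformations by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Li and Zhang showed that two families of smoothed polynomial transformations of a Gaussian can be learned in polynomial time: quadratic ones, and low-rank ones of odd constant degree. Their algorithms round sum-of-squares relaxations. We give a short proof of both results, and of the noisy tensor decomposition theorems behind them, using only eigenvector computations. For quadratics, two eigendecompositions after whitening reveal the unknown matrices. In higher degree, one determinant identity reduces rank $\ell$ to rank one, and a rotation-invariant operator supplies the latent coordinates. In both cases the error is linear in the noise.

## 1 Introduction

A polynomial transformation is the law of $(p_1(x),\dots,p_d(x))$, where $x\sim\mathcal N(0,\mathrm{Id}_r)$ is unobserved and the $p_a$ are homogeneous polynomials of degree $\omega$. It is one of the simplest generative networks with a hidden layer. Chen, Li, Li and Zhang [CLLZ] gave efficient algorithms for learning such networks after a small random perturbation.

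Second moments determine the $p_a$ up to an isometry of the whole space of polynomials. The task is to determine them up to a rotation of $\mathbb R^r$. In [CLLZ] this is done by a long sum-of-squares proof that every admissible isometry comes from a rotation, followed by symmetry breaking and rounding. We ask:

> *Can the hidden isometry be computed directly?*

### 1.1 Our Contributions

We show that it can, and obtain new proofs of all three main theorems of [CLLZ].

**Quadratic transformations and tensor ring decomposition.**

**Theorem 1.1** (Informal, see Theorem 10.1). *For $d\ge\widetilde\Omega(r^2)$, smoothed quadratic transformations can be learned with polynomially many samples, in polynomial time that is linear in $d$.*

**Theorem 1.2** (Informal, see Theorem 7.1). *Smoothed symmetric matrices $Q_1,\dots,Q_d$ with $d\ge\widetilde\Omega(r^2)$ can be recovered efficiently, up to rotation, from noisy values of $\operatorname{Tr}(Q_aQ_b)$ and $\operatorname{Tr}(Q_aQ_bQ_c)$.*

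**Low-rank transformations.**

**Theorem 1.3** (Informal, see Theorem 10.2). *The conclusion of Theorem 1.1 holds for smoothed transformations of constant odd degree $\omega$ and constant rank $\ell<r$, once $d\ge\widetilde\Omega(r^{C\omega\ell})$.*

The proofs need no semidefinite programming, symmetry-breaking constraints, or induction on rank or degree. They also improve the bounds. Moment error $\eta$ causes parameter error proportional to $\eta$, rather than to a fractional power of $\eta$, and one of the non-degeneracy assumptions of [CLLZ] is dropped.

## 2 The Model and Its Inverse Problems

Let $V=\mathrm{Sym}^\omega(\mathbb R^r)$ be the space of symmetric tensors, let $N=\dim V$, and write $\phi(v)=v^{\otimes\omega}$. We identify $X\in V$ with the polynomial $X(x)=\langle X,\phi(x)\rangle_F$. A tensor has *rank at most $\ell$* if it equals $\sum_{t=1}^\ell\phi(v_t)$. We call it *normalized* if this holds with $\sum_t\|v_t\|^2\le1$. Throughout, $g$ and $g'$ are independent standard Gaussian vectors, and $c,C$ are absolute constants.

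A *network* is a tuple $T_1,\dots,T_d\in V$, written $Q_1,\dots,Q_d$ when $\omega=2$. Its transformation is the law of $z=(T_a(g))_{a\le d}$. We let $B\ge1$ be a known bound on all $\|T_a\|_F$. The *error* of an estimate $\{\widehat T_a\}$ is
$$\min_{U\in O(r)}\max_{a\le d}\|U^{\otimes\omega}T_a-\widehat T_a\|_F.$$

**Definition 2.1** (Smoothed networks). Let $0<\rho\le1\le R$.

- A *smoothed quadratic network* has $Q_a=\overline Q_a+(\rho/r)G_a$. Here $\overline Q_a$ is symmetric with $\|\overline Q_a\|_{\rm op}\le R$, and $G_a$ is symmetric with standard Gaussian entries on and above the diagonal.
- A *smoothed rank-$\ell$ network* has $T_a=\sum_{t\le\ell}\phi(\overline v_{a,t}+(\rho/\sqrt r)g_{a,t})$. Here $\|\overline v_{a,t}\|^2\le R$ and $g_{a,t}\sim\mathcal N(0,\mathrm{Id}_r)$.

All the Gaussians are independent.

### 2.1 Inverse Problems

For $\omega=2$, we give $V$ the Frobenius inner product. For odd $\omega\ge3$, we give it the Gaussian inner product
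$$\langle X,Y\rangle=\mathbb E[X(g)Y(g)]=\langle X,\Sigma Y\rangle_F,\qquad \Sigma Y=\mathbb E[Y(g)\phi(g)].$$
Norms, adjoints and projections without a subscript refer to this choice, also on tensor products. Fix a noise level $\eta>0$.

**Definition 2.2** (Tensor ring decomposition). Given $S_{ab}$ and $S_{abc}$ within $\eta$ of $\operatorname{Tr}(Q_aQ_b)$ and $\operatorname{Tr}(Q_aQ_bQ_c)$, estimate $\{Q_a\}$.

**Definition 2.3** (Low-rank factorization). Given $S_{ab}$ within $\eta$ of $\langle T_a,T_b\rangle$, where each $T_a$ has rank at most $\ell$, estimate $\{T_a\}$.

By averaging, we may assume that the input arrays are symmetric. We impose non-degeneracy only on the first $k\le d$ tensors.

**Assumption A.** For all $X\in V$, we have $\frac1k\sum_{a\le k}\langle T_a,X\rangle_F^2\ge\kappa^2\|X\|_F^2$.

**Assumption B** (low-rank case only). There is $\theta\ge1$ such that every normalized $X$ of rank at most $\ell$ satisfies
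$$X^{\otimes(\ell+1)}=k^{-1/2}\sum_{a\le k}\lambda_aT_a^{\otimes(\ell+1)}\quad\text{for some }\|\lambda\|\le\theta.$$

The assumptions of [CLLZ, §§7–8], with their parameters $\kappa',\theta'$, imply ours with $k=d$, $\kappa=\kappa'/\sqrt d$ and $\theta=\max(1,\theta'\sqrt d)$. For A, their matrix of distinct tensor entries is applied to the entries of $X$ weighted by multiplicity, a vector of norm at least $\|X\|_F$. For B, the tensor $X^{\otimes(\ell+1)}$ is a linear function of their vector $q(v_1,\dots,v_\ell)$. We do not need their condition involving $\psi$.

## 3 Technical Overview

Suppose there is no noise. Factoring $(S_{ab})$ gives the $T_a$ in an unknown orthonormal basis of $V$. We must recognize familiar tensors in these coordinates.

**Tensor ring decomposition.** Third moments give the operators $L_X:Y\mapsto(XY+YX)/2$. For a random $X$, the top eigenvector of $L_X$ is a rank-one matrix $uu^\top$. The range of $L_{uu^\top}$ is a copy of $\mathbb R^r$. The compression of $L_Q$ to this copy displays the entries of $Q$.

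**Low-rank factorization.** The data span the space $\mathcal W$ of $(\ell+1)$-st powers of rank-$\ell$ tensors. From $\mathcal W$ we compute three things in turn.

1. We find $\mathcal E=\operatorname{span}\{\phi(v)^{\otimes2}\}$. It consists of the elements of $\mathrm{Sym}^2(V)$ all of whose multiples of degree $\ell+1$ lie in $\mathcal W$.
2. We find the polynomials $\|x\|^{\omega-1}\langle u,x\rangle$. They form the top eigenspace of the projection of the identity onto $\mathcal E$, and they give a linear map sending $\phi(v)$ to a multiple of $v$.
3. We apply this map to one factor of $\mathcal E$ to get the symmetric tensors in $V\otimes\mathbb R^r$. For any chosen $v$, the tensor $\phi(v)$ is, up to scale, the only $X$ with $X\otimes v$ symmetric.

**Roadmap.** Sections 4 and 5 cover earlier work and preliminaries. Section 6 passes from samples to moments. Sections 7 and 8 solve the two inverse problems. Sections 9 and 10 apply the solutions to smoothed networks.

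## 4 Related Work

**Polynomial transformations.** The closest work is [CLLZ], which contains the only earlier proof of all three theorems that we know. The models, the assumptions, the reduction to moments and the hidden-isometry viewpoint are theirs. Our Sections 6 and 9 follow their arguments. They also lower the rank by differentiating determinants, one rank at a time, and contract odd-order tensors to vectors. These ideas underlie our Lemmas 8.2 and 8.4. We use none of their results as a black box.

**Tensor rings.** Whitening and diagonalizing a random slice is the standard method for ordinary tensor decomposition [LRA, AGHKT]. For tensor rings whose cores span all matrices, uniqueness up to gauge is the fundamental theorem of matrix product states; see [GPY]. Symmetric matrices do not meet that spanning condition.

H. Chen, S. Chen and Zhang [CCZ] give an algorithm for exact tensor ring decomposition by blockwise simultaneous diagonalization. They combine it with alternating least squares for noisy input, and discuss an application to pushforwards. We describe that preprint from memory, and we claim no priority for using spectral methods on tensor rings.

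**Decomposing algebras.** The eigenspaces of $L_{uu^\top}$ form the classical Peirce decomposition of a Jordan algebra [FK]. Splitting an algebra with a random element is also well established [EG, MM].

**Veronese varieties.** Our determinant is a catalecticant minor [Kan]. The link between quadrics and equations of secant varieties is known as prolongation [LM, SS]. De Graaf, Harrison, Pílniková and Schicho [GHPS] recover a Veronese parametrization from exact equations through its Lie algebra. The invariant inner product lets us use eigenvectors instead.

## 5 Preliminaries

**Conventions.** Running times count real arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive. In the quadratic case, put $K=2rB(1+1/\kappa)$ and $\theta=1$. In the low-rank case, where always $\ell<r$, put
$$K=(r\omega)^{\omega\ell}B^\ell(1+1/\kappa).$$
A quantity is *moderate* if it is at most $K^{O(1)}$. We write $x\approx y$ for $\|x-y\|\le K^{O(1)}\theta\eta$. All these exponents are absolute.

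Our algorithms project their outputs onto the Frobenius ball of radius $B$, and output zero if a step is undefined. The projection never increases the error and caps it at $2B$. So, to prove an error bound $K^{O(1)}\theta\eta$, we may assume $\theta\eta\le K^{-C}$ for a large $C$.

### 5.1 Tensors and Linear Algebra

**Fact 5.1** (Polarization). *For independent uniform signs $\epsilon_i$,*
$$\operatorname{sym}(u_1\otimes\dots\otimes u_m)=\frac1{m!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_m\Big(\sum_i\epsilon_iu_i\Big)^{\otimes m}\Big].$$
*Hence every $X\in\mathrm{Sym}^m(\mathbb R^r)$ is an explicit combination $\sum_jc_jv_j^{\otimes m}$ of at most $(2r)^m$ powers of unit vectors, with $\sum_j|c_j|\le(e\sqrt r)^m\|X\|_F$.*

For the identity, expand the power. For the consequence, apply it to each standard basis tensor and use $m^m/m!\le e^m$.

**Fact 5.2** (Davis–Kahan [DK]). *Let $M,\widehat M$ be symmetric with $\|M-\widehat M\|_{\rm op}\le\epsilon$. Suppose a block of consecutive eigenvalues of $M$ is separated from the others by $\gamma\ge4\epsilon$. Then the spectral projections of $M$ and $\widehat M$ for that block of indices differ by $O(\epsilon/\gamma)$. In particular, each orthonormal basis of the perturbed space is within $O(\epsilon/\gamma)$ of an orthonormal basis of the true space.*

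### 5.2 The Gaussian Inner Product

The following is a classical spherical harmonics computation.

**Lemma 5.3.** *For odd $\omega\ge3$, the eigenvalues of $\Sigma$ lie in $[1,(r+2\omega)^\omega]$. The largest exceeds the others by at least $1$, and its eigenspace is*
$$\mathcal H=\{\|x\|^{\omega-1}\langle u,x\rangle:u\in\mathbb R^r\}.$$

*Proof.* The space $V$ is spanned by the polynomials $\|x\|^{2j}h(x)$, with $h$ harmonic and homogeneous of degree $\omega-2j$ [SW, Ch. IV]. By the mean value property,
$$\mathbb E[h(g)e^{\langle g,x\rangle}]=e^{\|x\|^2/2}\,\mathbb E[h(g+x)]=e^{\|x\|^2/2}h(x).$$
The terms of degree $\omega$ give $\mathbb E[h(g)\langle g,x\rangle^\omega]=\frac{\omega!}{2^jj!}\|x\|^{2j}h(x)$. In polar coordinates, inserting $\|g\|^{2j}$ multiplies this expectation by $\mathbb E\|g\|^{2\omega}/\mathbb E\|g\|^{2\omega-2j}$. So $\|x\|^{2j}h$ is an eigenvector of $\Sigma$ with eigenvalue
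$$\omega!\prod_{i=1}^j\frac{r+2\omega-2i}{2i}.$$
Each factor is at least $1+1/\omega$, because $2i\le\omega-1$. The eigenvalue therefore grows by at least $1$ with each increase of $j$. Finally, $\operatorname{Tr}\Sigma=\mathbb E\|g\|^{2\omega}\le(r+2\omega)^\omega$. ∎

In particular, $\|\cdot\|_F\le\|\cdot\|\le K^{O(1)}\|\cdot\|_F$ on $V^{\otimes m}$ for $m\le\ell+1$.

### 5.3 Whitening

**Lemma 5.4.** *Under Assumption A, one can compute $y_1,\dots,y_d\in\mathbb R^N$ with $Oy_a\approx T_a$ for some isometry $O:\mathbb R^N\to V$. In the quadratic case, one can also compute a symmetric trilinear form $\widehat\tau$ with $\widehat\tau(x,y,z)\approx\operatorname{Tr}(Ox\,Oy\,Oz)$ for unit $x,y,z$.*

*Proof.* Define $A:V\to\mathbb R^k$ by $AX=k^{-1/2}(\langle T_a,X\rangle)_{a\le k}$. Then $\|AX\|\ge\kappa\|X\|$; in the odd case this uses $\|\Sigma X\|_F\ge\|X\|$. The matrix $G=(S_{ab}/k)_{a,b\le k}$ is within $\eta$ of $AA^*$, so its top $N$ eigenvalues are at least $\kappa^2/2$.

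Let the columns of $W$ be the corresponding unit eigenvectors, each divided by the square root of its eigenvalue. Then $W^\top GW=\mathrm{Id}$ and $\|W\|_{\rm op}\le\sqrt2/\kappa$. Thus $J=A^*W$ satisfies $J^*J\approx\mathrm{Id}$, and its polar factor $O$ satisfies $O\approx J$. Set
$$y_a=k^{-1/2}W^\top(S_{ba})_{b\le k}\approx W^\top AT_a=J^*T_a\approx O^*T_a.$$
Similarly, set
$$\widehat\tau(x,y,z)=k^{-3/2}\sum_{a,b,c\le k}S_{abc}(Wx)_a(Wy)_b(Wz)_c.$$
For unit arguments, this is within $\eta\|W\|_{\rm op}^3$ of $\operatorname{Tr}(Jx\,Jy\,Jz)$. ∎

From now on the analysis identifies $\mathbb R^N$ with $V$ through $O$, so that $y_a\approx T_a$. The algorithms do not know $O$. They use only the Euclidean structure of $\mathbb R^N$.

## 6 From Samples to Moments

**Lemma 6.1.** *Let $\eta\le1$. With probability $1-\delta$, a set of $n=B^6(r\omega\log(2/\delta))^{O(\omega)}/\eta^2$ samples yields a valid input to Definition 2.2 or 2.3.*

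*Proof.* In the odd case, $\mathbb E[z_az_b]=\langle T_a,T_b\rangle$. In the quadratic case, the second and third central moments are $2\operatorname{Tr}(Q_aQ_b)$ and $8\operatorname{Tr}(Q_aQ_bQ_c)$. To see this, substitute $Q=\sum_at_aQ_a$ in
$$\log\mathbb E\,e^{g^\top Qg}=-\tfrac12\log\det(\mathrm{Id}-2Q)=\operatorname{Tr}Q+\operatorname{Tr}Q^2+\tfrac43\operatorname{Tr}Q^3+\cdots.$$
So it suffices to estimate raw moments of order $j\le3$.

The empirical mean of $z_{a_1}\cdots z_{a_j}$ is the Frobenius product of $T_{a_1}\otimes\dots\otimes T_{a_j}$ with the empirical mean of $g^{\otimes m}$, where $m=j\omega$. Each entry of the latter is a Gaussian polynomial of degree $m$ and variance at most $(2m)^m/n$. Apply hypercontractivity, $\|p\|_{L^s}\le(s-1)^{m/2}\|p\|_{L^2}$ for $s\ge2$, and a union bound over the $r^m$ entries. All the raw moments then have error at most $B^j(r\omega\log(2/\delta))^{O(\omega)}/\sqrt n$ simultaneously. ∎

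## 7 Tensor Ring Decomposition

**Theorem 7.1.** *Under Assumption A, tensor ring decomposition can be solved with error $\operatorname{poly}(r,B,1/\kappa)\cdot\eta$, with probability $1-\delta$, in time $(d+\log(1/\delta))\operatorname{poly}(k,r)$.*

For $X\in V$, define the self-adjoint operator $L_XY=(XY+YX)/2$, so that $\langle L_XY,Z\rangle=\operatorname{Tr}(XYZ)$. If $X$ has eigenpairs $(\lambda_i,u_i)$ with $\lambda_1\ge\dots\ge\lambda_r$, then the eigenpairs of $L_X$ are
$$\Big(\frac{\lambda_i+\lambda_j}2,\ u_iu_j^\top+u_ju_i^\top\Big),\qquad i\le j.\tag{1}$$
For unit $X$, Lemma 5.4 provides $\widehat L_X=\widehat\tau(X,\cdot,\cdot)\approx L_X$.

**Lemma 7.2.** *If $r\ge2$ and $X$ is uniform on the unit sphere of $V$, then $\lambda_1-\lambda_2\ge1/(8r^2)$ with probability at least $1/2$.*

*Proof.* Write $X=G/\|G\|$ with $G$ standard Gaussian in $V$. The ordered eigenvalues of $G$ have the GOE density $p(\mu)\propto e^{-\|\mu\|^2/2}\prod_{i<j}(\mu_i-\mu_j)$ [AGZ, §2.5]. It vanishes at $\mu_1=\mu_2$ and at infinity, so $\partial p/\partial\mu_1$ integrates to zero. This gives
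$$\mathbb E\sum_{j>1}\frac1{\mu_1-\mu_j}=\mathbb E\mu_1\le\sqrt N\le r.$$
By Markov's inequality, each of the events $\mu_1-\mu_2<1/(4r)$ and $\|G\|>2r$ has probability at most $1/4$. ∎

**Algorithm 1.**

1. Whiten. Draw $\lceil\log_2(1/\delta)\rceil$ uniform unit vectors $X$. Keep the one for which the top two eigenvalues of $\widehat L_X$ are farthest apart. (If $r=1$, keep any.)
2. Let $\widehat F_1$ be a top unit eigenvector of $\widehat L_X$, signed so that $\widehat\tau(\widehat F_1,\widehat F_1,\widehat F_1)>0$.
3. Let $\widehat F_2,\dots,\widehat F_r$ be orthonormal eigenvectors for the second through $r$-th largest eigenvalues of $\widehat L_{\widehat F_1}$.
4. For each $a$, put $t_{ij}=\widehat\tau(y_a,\widehat F_i,\widehat F_j)$. Output the symmetric matrix with entries
$$(\widehat Q_a)_{11}=t_{11},\qquad(\widehat Q_a)_{1j}=\sqrt2\,t_{1j},\qquad(\widehat Q_a)_{ij}=2t_{ij}-\delta_{ij}t_{11}\qquad(i,j\ge2).$$

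*Proof of Theorem 7.1.* By Lemma 7.2, (1) and Weyl's inequality, with probability $1-\delta$ the chosen $L_X$ has top eigengap at least $1/(32r^2)$. Fact 5.2 then gives $\widehat F_1\approx\pm F_1$, where $F_1=u_1u_1^\top$. The sign is $+$ because $\operatorname{Tr}F_1^3=1$.

By (1), the operator $L_{F_1}$ has eigenvalue $1$ once, eigenvalue $1/2$ with multiplicity $r-1$, and all other eigenvalues $0$. The map $u\mapsto(u_1u^\top+uu_1^\top)/\sqrt2$ is an isometry from $u_1^\perp$ onto the $1/2$-eigenspace. So Fact 5.2 gives an orthonormal basis $u_2,\dots,u_r$ of $u_1^\perp$, not necessarily of eigenvectors of $X$, such that
$$\widehat F_j\approx F_j=(u_1u_j^\top+u_ju_1^\top)/\sqrt2.$$
For $i,j\ge2$, multiplying out gives
$$F_1^2=u_1u_1^\top,\qquad\sqrt2F_1F_j=u_1u_j^\top,\qquad2F_iF_j-\delta_{ij}F_1^2=u_iu_j^\top.$$
Since $t_{ij}\approx\operatorname{Tr}(Q_aF_iF_j)$, we conclude that $(\widehat Q_a)_{ij}\approx u_i^\top Q_au_j$ for all $a,i,j$. Each index $a$ costs $\operatorname{poly}(k,r)$ time. ∎

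## 8 Low-Rank Factorization

**Theorem 8.1.** *Let $\omega\ge3$ be odd and $\ell<r$. Under Assumptions A and B, low-rank factorization can be solved deterministically in time $d\cdot\operatorname{poly}(k,r^{\omega\ell})$, with error*
$$(r\omega)^{O(\omega\ell)}B^{O(\ell)}(1+1/\kappa)^{O(1)}\cdot\theta\eta.$$

We use three subspaces:
$$\begin{aligned}
\mathcal W&=\operatorname{span}\{X^{\otimes(\ell+1)}:\operatorname{rank}X\le\ell\}\subset V^{\otimes(\ell+1)},\\
\mathcal E&=\operatorname{span}\{\phi(v)\otimes\phi(v)\}=\mathrm{Sym}^{2\omega}(\mathbb R^r)\subset\mathrm{Sym}^2(V),\\
\mathcal Z&=\operatorname{span}\{\phi(v)\otimes v\}=\mathrm{Sym}^{\omega+1}(\mathbb R^r)\subset V\otimes\mathbb R^r.
\end{aligned}$$
The equalities follow from Fact 5.1. In particular, the dimensions of $\mathcal E$ and $\mathcal Z$ are known.

### 8.1 From Rank $\ell$ to Rank One

For $q\in\mathrm{Sym}^2(V)$ and $p\in V^{\otimes(\ell-1)}$, let $q\cdot p$ be the symmetrization of $q\otimes p$ over the $\ell+1$ copies of $V$.

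**Lemma 8.2.**

*(a) If $q\in\mathcal E$ and $p$ have unit norm, then $q\cdot p=\sum_ic_iX_i^{\otimes(\ell+1)}$, where the $X_i$ are normalized of rank at most $\ell$ and $\sum_i|c_i|$ is moderate.*

*(b) For every $q\in\mathrm{Sym}^2(V)$,*
$$\operatorname{dist}(q,\mathcal E)\le K^{O(1)}\max_{\|p\|=1}\operatorname{dist}(q\cdot p,\mathcal W).$$

*Proof.* (a) Expand $p$ in an orthonormal product basis, and apply Fact 5.1 to each factor and to $q$. At a moderate cost in the coefficients, this reduces to $q=\phi(v_1)^{\otimes2}$ and $p=\phi(v_2)\otimes\dots\otimes\phi(v_\ell)$ with unit $v_t$. Polarization in $V$ now expresses $q\cdot p$ through the $(\ell+1)$-st powers of
$$(\epsilon_0+\epsilon_1)\phi(v_1)+\epsilon_2\phi(v_2)+\dots+\epsilon_\ell\phi(v_\ell).$$
These have rank at most $\ell$, since $\omega$ is odd. Normalizing them costs a factor of at most $(2\sqrt\ell)^{\omega(\ell+1)}$.

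(b) Call the maximum $\Delta$. Fix unit vectors $x,y\in\mathbb R^r$, and abbreviate $x^{\otimes i}\otimes y^{\otimes j}$ to $x^iy^j$. For $0\le i\le\omega$, put
$$q_i=\langle q,\ x^{\omega-i}y^i\otimes x^iy^{\omega-i}\rangle_F.$$
We first show that consecutive $q_i$ are close.

As $\ell<r$, there are orthonormal vectors $z_1,\dots,z_{\ell-1}$ orthogonal to $x$ and $y$. Fix $i<\omega$. For $X\in V$, let $D(X)$ be the $(\ell+1)\times(\ell+1)$ matrix with entries $\langle X,u\otimes\pi\rangle_F$, whose rows and columns are indexed by
$$u\in(x,\,y,\,z_1,\dots,z_{\ell-1}),\qquad\pi\in\big(x^{\omega-1-i}y^i,\ x^iy^{\omega-1-i},\ z_1^{\omega-1},\dots,z_{\ell-1}^{\omega-1}\big).$$
Write $\det D(X)=f(X^{\otimes(\ell+1)})$, where $f$ is a linear functional invariant under permuting the copies of $V$. Each entry of $D$ is a functional of norm at most $1$, so $\|f\|\le(\ell+1)!$. Each matrix $D(\phi(v))$ has rank at most one, so $f$ vanishes on $\mathcal W$.

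Let $E=\sum_s\phi(z_s)$. Then $D(E)=\operatorname{diag}(0,0,1,\dots,1)$. Hence the coefficient of $t^2$ in $\det D(E+tX)$ is the upper left $2\times2$ minor of $D(X)$. For $q=X\otimes X$, this says
$$\binom{\ell+1}2f\big(q\cdot E^{\otimes(\ell-1)}\big)=q_i-q_{i+1}.\tag{2}$$
Both sides are linear in $q$, so (2) holds on all of $\mathrm{Sym}^2(V)$. Thus $|q_i-q_{i+1}|\le K^{O(1)}\Delta$.

Let $\bar q\in\mathcal E$ be the symmetrization of $q$ over all $2\omega$ indices. The Frobenius product of $\phi(x)\otimes\phi(y)$ with $q$ is $q_0$. Its product with $\bar q$ is a convex combination of $q_0,\dots,q_\omega$. These differ by at most $K^{O(1)}\Delta$ for all unit $x,y$, and so
$$\|q-\bar q\|^2=\mathbb E\langle q-\bar q,\ \phi(g)\otimes\phi(g')\rangle_F^2\le K^{O(1)}\Delta^2.\qquad∎$$

**Lemma 8.3.** *One can compute $\widehat\Pi\approx\Pi$, where $\Pi$ is the orthogonal projection of $\mathrm{Sym}^2(V)$ onto $\mathcal E$.*

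*Proof.* Let $Y$ and $\widehat Y$ have columns $k^{-1/2}T_a^{\otimes(\ell+1)}$ and $k^{-1/2}y_a^{\otimes(\ell+1)}$, for $a\le k$. Since $(\ell+1)(\|T_a\|+1)^\ell$ is moderate, Lemma 5.4 gives $\|Y-\widehat Y\|_{\rm op}\le\xi$ for a known $\xi=K^{O(1)}\eta$. As a proxy for distance to $\mathcal W$, we use the ridge regression norm
$$\nu(w)^2=\min_\lambda\big(\|w-\widehat Y\lambda\|^2+\xi^2\|\lambda\|^2\big)=\xi^2\big\langle w,(\widehat Y\widehat Y^*+\xi^2\mathrm{Id})^{-1}w\big\rangle.$$
The columns of $Y$ lie in $\mathcal W$, so
$$\operatorname{dist}(w,\mathcal W)\le\sqrt2\,\nu(w),\qquad\nu(Y\lambda)\le\sqrt2\,\xi\|\lambda\|.\tag{3}$$

On $\mathrm{Sym}^2(V)$, form the quadratic form $\Phi(q)=\sum_p\nu(q\cdot p)^2$, where $p$ runs over an orthonormal basis of $V^{\otimes(\ell-1)}$. By Cauchy–Schwarz, $\Phi(q)\ge\nu(q\cdot p)^2$ for every unit $p$. Lemma 8.2, Assumption B and (3) therefore give
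$$\Phi(q)^{1/2}\le K^{O(1)}\theta\eta\|q\|\quad(q\in\mathcal E),\qquad\operatorname{dist}(q,\mathcal E)\le K^{O(1)}\Phi(q)^{1/2}\quad(\text{all }q).$$

Let $\widehat{\mathcal E}$ be spanned by the bottom $\dim\mathcal E$ eigenvectors of $\Phi$. By Courant–Fischer, the first bound also holds on $\widehat{\mathcal E}$. By the second, every unit vector of $\widehat{\mathcal E}$ is within $K^{O(1)}\theta\eta$ of $\mathcal E$. The two spaces have equal dimension, so their projections are equally close. ∎

### 8.2 Finding the Latent Coordinates

**Lemma 8.4.** *One can compute $\widehat H\approx H$, where $H:V\to\mathbb R^r$ has operator norm $1$ and the following property. In suitable orthonormal coordinates on the latent space, $H\phi(v)=\alpha v$ for all unit $v$, with $\alpha\ge K^{-O(1)}$.*

*Proof.* View $\mathrm{Sym}^2(V)$ as the self-adjoint operators on $V$, through $(X\otimes X)Y=\langle X,Y\rangle X$. The group $O(r)$ acts isometrically on this space, fixes $\mathrm{Id}$ and preserves $\mathcal E$. So it fixes $\Pi(\mathrm{Id})$.

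An invariant homogeneous polynomial of degree $2\omega$ is a multiple of $\|x\|^{2\omega}$. The invariant elements of $\mathcal E$ therefore form a line, spanned by $\Gamma=\mathbb E[\phi(g)^{\otimes2}]$. As an operator, $\Gamma Y=\mathbb E[\langle\phi(g),\Sigma Y\rangle_F\,\phi(g)]=\Sigma^2Y$. Hence
$$\Pi(\mathrm{Id})=\frac{\langle\mathrm{Id},\Gamma\rangle}{\|\Gamma\|^2}\,\Gamma=\frac{\operatorname{Tr}\Sigma^2}{\operatorname{Tr}\Sigma^4}\,\Sigma^2.$$
By Lemma 5.3, its top eigenspace is $\mathcal H$, with gap at least $K^{-O(1)}$. So the top $r$ eigenvectors $\widehat h_i$ of $\widehat\Pi(\mathrm{Id})$ satisfy $\widehat h_i\approx h_i$ for an orthonormal basis $h_1,\dots,h_r$ of $\mathcal H$.

Every such basis has the form $h_i(x)=\beta\|x\|^{\omega-1}\langle u_i,x\rangle$, with $u_i$ orthonormal and $\beta=(r/\mathbb E\|g\|^{2\omega})^{1/2}$. Take the $u_i$ as coordinates on the latent space. Put $HX=(\langle h_i,X\rangle)_i$ and $\widehat HX=(\langle\widehat h_i,X\rangle)_i$. For unit $v$,
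$$\langle h_i,\phi(v)\rangle=(\Sigma h_i)(v)=\|\Sigma\|_{\rm op}\,\beta\,v_i.\qquad∎$$

We keep these coordinates from now on. They supply the rotation in the definition of error.

### 8.3 Recovering the Tensors

**Lemma 8.5.** *Given a unit vector $v\in\mathbb R^r$, one can compute $\widehat\phi(v)\in\mathbb R^N$ with $\widehat\phi(v)\approx\phi(v)$.*

*Proof.* The map $M=(\mathrm{Id}\otimes H)\Pi$ sends $\phi(u)^{\otimes2}$ to $\alpha\,\phi(u)\otimes u$ for unit $u$, so its range is $\mathcal Z$. By Fact 5.1, each unit vector of $\mathcal Z$ has a preimage of moderate norm. The nonzero singular values of $M$ are thus at least $K^{-O(1)}$. Put $\widehat M=(\mathrm{Id}\otimes\widehat H)\widehat\Pi$. By Fact 5.2, the top $\dim\mathcal Z$ eigenvectors of $\widehat M\widehat M^*$ give $\widehat P\approx P$, where $P$ projects onto $\mathcal Z$.

The quadratic form $\Psi(X)=\|(\mathrm{Id}-P)(X\otimes v)\|^2$ vanishes at $\phi(v)$. To bound its next eigenvalue, work in an orthonormal basis of $\mathbb R^r$ whose first vector is $v$. Suppose an index string $I\in[r]^\omega$ contains some $j\ne1$. The $(I,1)$ entry of $X\otimes v$ is $X_I$, while its entry at a rearrangement of $(I,1)$ ending in $j$ is zero. The symmetric tensor $P(X\otimes v)$ has equal entries at these two positions. Hence $|X_I|\le2\Psi(X)^{1/2}$, and
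$$\operatorname{dist}(X,\mathbb R\phi(v))\le K^{O(1)}\Psi(X)^{1/2}.$$

So $\Psi$ has kernel $\mathbb R\phi(v)$ and gap at least $K^{-O(1)}$. Let $\widehat\phi(v)$ be a bottom eigenvector of the same form built from $\widehat P$. Scale it to the known length $\|\phi(v)\|=\sqrt{(2\omega-1)!!}$, and choose its sign so that $\langle\widehat H\widehat\phi(v),v\rangle>0$. Fact 5.2 and Lemma 8.4 give the claim. ∎

**Algorithm 2.**

1. Whiten, and compute $\widehat\Pi$ and $\widehat H$.
2. Fix explicit tensors $X_1,\dots,X_N$ forming an orthonormal basis of $V$. Write $X_i=\sum_jc_{ij}\phi(v_j)$ using Fact 5.1, and compute each $\widehat\phi(v_j)$.
3. Output $\widehat T_a=\sum_{i,j}c_{ij}\langle y_a,\widehat\phi(v_j)\rangle X_i$.

*Proof of Theorem 8.1.* We have $\langle y_a,\widehat\phi(v_j)\rangle\approx\langle T_a,\phi(v_j)\rangle$, and $\sum_{i,j}|c_{ij}|$ is moderate. Therefore $\widehat T_a\approx\sum_i\langle T_a,X_i\rangle X_i=T_a$. After whitening, the algorithm takes time $d\cdot r^{O(\omega\ell)}$. ∎

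**Remark 8.6.** The proof also covers input consisting of Frobenius products $\langle T_a,T_b\rangle_F$, a variant treated in [CLLZ]. With that inner product, the last equality in Lemma 8.2 becomes "$\le$". In Lemma 8.4, $\Gamma$ acts as $\Sigma$ and $\alpha=\|\Sigma\|_{\rm op}^{1/2}\beta$. In Lemma 8.5, $\|\phi(v)\|=1$.

## 9 Smoothed Networks Are Non-Degenerate

One estimate gives both assumptions. We use the Carbery–Wright inequality [CW]: a nonzero polynomial $p$ of degree at most $m$ satisfies
$$\Pr\big[|p(g)|\le t\,(\mathbb E\,p(g)^2)^{1/2}\big]\le Cmt^{1/m}.$$

**Lemma 9.1.** *Let $w_a\sim\mathcal N(\overline w_a,s^2\mathrm{Id}_n)$ be independent, where $s\le1\le L$ and $\|\overline w_a\|\le L$. Put $\gamma=(cs/m)^m$. If $k\ge Cn^mm\log(2mnL/s)$, then with probability at least $1-e^{-k/16}$,*
$$\frac1k\sum_{a\le k}\langle P,w_a^{\otimes m}\rangle_F^2\ge\frac{\gamma^2}{16}\|P\|_F^2\qquad\text{for all }P\in\mathrm{Sym}^m(\mathbb R^n).$$

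*Proof.* Fix $P$ with $\|P\|_F=1$, and put $\Lambda=(L+2\sqrt n)^m$. The top Hermite component of $\langle P,(\overline w_a+sg)^{\otimes m}\rangle_F$ has second moment $m!\,s^{2m}$. By Carbery–Wright and Markov, with probability at least $1/2$ we have both
$$|\langle P,w_a^{\otimes m}\rangle_F|\ge\gamma\qquad\text{and}\qquad\|w_a\|^m\le\Lambda.$$
By Hoeffding's inequality, at least $k/4$ indices have these properties, except with probability $e^{-k/8}$.

Take a union bound over a $\gamma/(2\Lambda)$-net of the unit sphere, of size at most $(1+4\Lambda/\gamma)^{n^m}\le e^{k/16}$. Every unit $P$ then has at least $k/4$ indices with $|\langle P,w_a^{\otimes m}\rangle_F|\ge\gamma/2$. ∎

**Corollary 9.2.** *Each of the following holds with probability $1-e^{-\Omega(k)}$.*

*(a) If $k\ge Cr^2\log(2rR/\rho)$, a smoothed quadratic network satisfies Assumption A with $\kappa=\Omega(\rho/r)$.*

*(b) If $\ell<r$ and $k\ge r^{C\omega\ell}\log(2R/\rho)$, a smoothed rank-$\ell$ network satisfies Assumptions A and B with $1/\kappa,\theta\le(r\omega/\rho)^{O(\omega\ell)}$.*

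*Proof.* (a) Let $w_a$ list the entries of $Q_a$ on and above the diagonal. Then $\langle Q_a,X\rangle_F$ is a linear form in $w_a$ whose coefficient vector has norm at least $\|X\|_F$. Apply Lemma 9.1 with $m=1$, $s=\rho/r$ and $L=R\sqrt r$.

(b) Let $w_a\in\mathbb R^{r\ell}$ concatenate the $\ell$ components of $T_a$, so that $s=\rho/\sqrt r$ and $L=\sqrt{\ell R}$. We have $\langle T_a,X\rangle_F=\langle P,w_a^{\otimes\omega}\rangle_F$ for a block-diagonal $P$ of norm $\sqrt\ell\|X\|_F$. So the case $m=\omega$ gives Assumption A.

Next take $m=\omega(\ell+1)$. The lemma says that the map $\lambda\mapsto k^{-1/2}\sum_a\lambda_aw_a^{\otimes m}$ is onto $\mathrm{Sym}^m(\mathbb R^{r\ell})$, with a right inverse of norm at most $4/\gamma$. If $w$ concatenates the components of a normalized $X$, then $\|w\|\le1$, and $X^{\otimes(\ell+1)}$ is a fixed linear function of $w^{\otimes m}$. This gives Assumption B with $\theta=4/\gamma$. ∎

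Theorem 1.2 follows from Theorem 7.1 and part (a), with the smallest admissible $k$.

## 10 Putting the Pieces Together

Let $0<\epsilon,\delta<1$.

**Theorem 10.1.** *Let $d\ge Cr^2\log(2rR/\rho)$. With probability $1-e^{-\Omega(d)}$, a smoothed quadratic network has the following property. From*
$$n=\operatorname{poly}(r,B,1/\rho,\log(2/\delta))/\epsilon^2$$
*samples, one can learn it to error $\epsilon$, and its transformation to Wasserstein-1 distance $\epsilon r\sqrt d$, with probability $1-\delta$. Forming the moments takes time $dn\operatorname{poly}(r)$, and the rest takes time $(d+\log(1/\delta))\operatorname{poly}(r)$.*

**Theorem 10.2.** *Let $\omega\ge3$ be odd, $\ell<r$ and $d\ge r^{C\omega\ell}\log(2R/\rho)$. With probability $1-e^{-\Omega(d)}$, the same learning guarantee holds for a smoothed rank-$\ell$ network, with*
$$n=(r\omega/\rho)^{O(\omega\ell)}B^{O(\ell)}\log^{O(\omega)}(2/\delta)/\epsilon^2.$$
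*Forming the moments takes time $dn\,r^{O(\omega)}$, and the rest takes time $d\cdot r^{O(\omega\ell)}$.*

*Proof of both theorems.* Apply Corollary 9.2 with $k=d$, and Lemma 6.1 with $\eta=\epsilon/(\theta K^C)$. Theorems 7.1 and 8.1 then give error at most $\epsilon$.

Coupling the two transformations through a common seed, suitably rotated, bounds their Wasserstein distance by $\epsilon\sqrt d\,\mathbb E\|g\|^\omega$. This equals $\epsilon r\sqrt d$ when $\omega=2$. For larger $\omega$, first divide $\epsilon$ by $(r+2\omega)^{\omega/2}$, which does not change the form of $n$.

To keep the time linear in $d$, we do not write out the arrays $S$. The samples are linear images of the tensors $\phi(g)$, so they span a space of dimension at most $N$. Gram–Schmidt finds an orthonormal basis of this space, and the coordinates of the samples, in time $O(dnN)$. We store the empirical moments in that basis. Whitening then costs $d\operatorname{poly}(N)$, and the remaining steps are linear in $d$. ∎

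**The norm bound.** Our sample bounds involve $B$, as does the low-rank theorem of [CLLZ]. Their quadratic theorem lists $R$ instead, although its proof also uses a norm bound on all $d$ matrices when it extends from the first few to the rest.

For $t\ge1$, Gaussian concentration allows $B=R\sqrt r+O(\rho\sqrt{t+\log d})$ with probability $1-e^{-t}$. Taking $t=d$, we may replace $B$ by $R$ in Theorem 10.1 whenever $d\le\operatorname{poly}(r,1/\rho)$. This includes their regime $\rho=1/\operatorname{poly}(d)$. In the low-rank case, the corresponding bound is $B=\ell\,(\sqrt R+O(\rho\sqrt{t+\log d}))^\omega$.

**Other rotation-invariant seeds.** If $x$ is rotation-invariant, then $\mathbb E\,x^{\otimes m}=c_m\mathbb E\,g^{\otimes m}$, where $c_m=\mathbb E\|x\|^m/\mathbb E\|g\|^m$. Dividing the raw moments by these known constants gives the same two inverse problems. Both theorems therefore extend to such seeds, with the seed's own moment concentration in place of hypercontractivity in Lemma 6.1.
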